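# A one-step estimate for Jung's algorithms for convex minimization, equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short common proof of strong convergence for two algorithms of Jung, one implicit and one explicit, in a real Hilbert space. They combine a convex minimization problem, a generalized mixed equilibrium problem and the fixed point problem for a continuous pseudocontractive mapping $T$ on a closed convex set $C$. Under Jung's assumptions, both algorithms are handled by one estimate, valid on the whole space, for a single step. No preliminary bound on the iterates, asymptotic regularity argument or lemma on real sequences is needed. When $T(C)\subset C$ we recover Jung's two theorems. For $T:C\to H$ their published statements are false in general, and we prove them with $Fix(P_CT)$ in place of $Fix(T)$. This includes every case in which the published conclusions hold.

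*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J20, 47J25, 49J40.

*Key words and phrases.* Convex minimization, equilibrium problem, pseudocontractive mapping, variational inequality, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $Fix(T)$ is the fixed point set of a mapping $T$.

The constrained convex minimization problem asks for a point of $S:=\arg\min_C f$, where $f$ is convex and has an $L$-Lipschitzian gradient. The iterates of the gradient-projection mapping $P_C(I-\lambda\nabla f)$ need not converge in norm. Xu [19] studied this mapping as an averaged mapping. Ceng, Ansari and Yao [8] obtained strongly convergent schemes by combining his approach with Yamada's hybrid steepest descent method [20].

The generalized mixed equilibrium problem of Peng and Yao [15] asks for $x\in C$ with
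$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
Its solution set is written $GMEP(\Theta,\varphi,B)$. Jung [11] treated the case $B=0$ together with the minimization problem. In [12] he allowed a continuous monotone $B$, added a continuous pseudocontractive mapping $T$, and sought a point of
$$\Omega:=S\cap GMEP(\Theta,\varphi,B)\cap Fix(T).$$
His algorithms have the forms $x_n=Q_nx_n$ and $x_{n+1}=Q_nx_n$, descendants of those of Browder [7] and Halpern [10]. The mappings $Q_n$, recalled in Section 3, are contractions depending on step sizes $\alpha_n\to0$. The two convergence proofs [12, Theorems 3.1 and 3.3] take seven and nine steps. The second compares successive resolvents and uses the lemmas of Suzuki [17] and Xu [18].

The shortest earlier route that we know for explicit schemes of this kind goes through general theorems on strongly nonexpansive or quasinonexpansive sequences; see Aoyama and Kimura [1], Aoyama and Kohsaka [2], and Aoyama and Toyoda [3]. The work then lies in the general theorem. In [3], for instance, one bounds the orbit, uses Maingé's lemma [13] to show that its distance to the target converges, and repeats the limiting argument in order to apply Xu's lemma. Saejung and Yotkaew [16] package such reasoning in a lemma on real sequences. The recent finite-dimensional treatment [5] also relies on a lemma of that type.

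In this paper we study a single step instead of an orbit. Under the assumptions listed in Section 3, we identify a point $q$ and a constant $\sigma>0$ such that, for each $\varepsilon>0$ and all large $n$,
$$\|Q_nx-q\|\le\max\Big\{\varepsilon,\ \Big(1-\frac{\sigma\alpha_n}{2}\Big)\|x-q\|\Big\},\quad\forall x\in H.\tag{1.1}$$
The proof is short because points violating (1.1) are automatically bounded and nearly solve all three problems. The implicit theorem follows at once, and so does the explicit one when $\sum\alpha_n=\infty$.

The statements in [12] need one correction. They allow $T:C\to H$, and then the limit may fail to be a fixed point of $T$ (Example 3.6). We therefore work with
$$\Gamma:=S\cap GMEP(\Theta,\varphi,B)\cap Fix(P_CT).$$
This set contains $\Omega$, and equals $\Omega$ when $T(C)\subset C$.

## 2. Preliminaries and Lemmas

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. A mapping $T:C\to H$ is *pseudocontractive* if
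$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
Expanding the left side shows that this is equivalent to monotonicity of $I-T$. For $z\in C$ we have
$$z=P_Cx\iff\langle x-z,y-z\rangle\le0,\quad\forall y\in C.\tag{2.1}$$

We consider bifunctions $E:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

- (A1) $E(x,x)=0$;
- (A2) $E(x,y)+E(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}E(tz+(1-t)x,y)\le E(x,y)$;
- (A4) $E(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(E)=\{z\in C:E(z,y)\ge0,\ \forall y\in C\}$. The following classical existence result serves only to define the algorithms.

**Lemma 2.1** ([6]; see also [9, Lemma 2.12]). *If $E$ satisfies* (A1)–(A4), *$r>0$ and $x\in H$, then some $z\in C$ satisfies*
$$E(z,y)\ge\frac1r\langle x-z,y-z\rangle,\quad\forall y\in C.\tag{2.2}$$

The other three lemmas are also standard (see [9], [14] and [20], respectively), and we include their proofs.

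**Lemma 2.2.** *The point $z=:J^E_rx$ in Lemma 2.1 is unique. The mapping $J_r^E$ is nonexpansive, fixes each $p\in EP(E)$, and satisfies*
$$\|J^E_rx-p\|^2\le\|x-p\|^2-\|x-J^E_rx\|^2.$$

*Proof.* Let $z,z'$ correspond to $x,x'$. Test each inequality (2.2) with the other point and add. By (A2),
$$\|z-z'\|^2\le\langle z-z',x-x'\rangle,$$
which gives uniqueness and nonexpansiveness. If $p\in EP(E)$, we may take $x'=z'=p$. Then $\langle z-p,x-z\rangle\ge0$, and the stated inequality follows. $\square$

**Lemma 2.3.** *Let $E$ satisfy* (A1)–(A4). *Then $EP(E)$ is closed and convex. Moreover, if $z_n\in C$, $z_n\rightharpoonup z$, $g_n\to0$ and*
$$E(z_n,y)\ge\langle g_n,y-z_n\rangle,\quad\forall y\in C,$$
*then $z\in EP(E)$.*

*Proof.* We claim that $EP(E)=\{z\in C:E(y,z)\le0,\ \forall y\in C\}$. One inclusion is (A2). For the other, let $z$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)z$ for $0<t<1$. Then
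$$0=E(y_t,y_t)\le tE(y_t,y)+(1-t)E(y_t,z)\le tE(y_t,y),$$
so $E(z,y)\ge0$ by (A3). The claim and (A4) show that $EP(E)$ is closed and convex.

For the last assertion, (A2) gives $E(y,z_n)\le\langle g_n,z_n-y\rangle\to0$. Since $C$ is weakly closed and $E(y,\cdot)$ is weakly lower semicontinuous, $z\in C$ and $E(y,z)\le0$. $\square$

**Lemma 2.4.** *Let $G:H\to H$ be $\rho$-Lipschitzian and $\eta$-strongly monotone, where $0<\eta\le\rho$. Let $0<\mu<2\eta/\rho^2$ and*
$$\tau=1-\sqrt{1-\mu(2\eta-\mu\rho^2)}\in(0,1].$$
*Then $I-t\mu G$ is $(1-t\tau)$-Lipschitzian for $0\le t\le1$.*

*Proof.* Expanding the square gives
$$\|(I-\mu G)x-(I-\mu G)y\|^2\le(1-2\mu\eta+\mu^2\rho^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
Now write $I-t\mu G=(1-t)I+t(I-\mu G)$. $\square$

## 3. Main results

The following assumptions are in force throughout this section. Each is part of, or implied by, the hypotheses of both theorems of [12].

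- $f:C\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is $L$-Lipschitzian with $L>0$.
- $\lambda_n\in(0,2/L)$, and $\alpha_n:=(2-\lambda_nL)/4\in(0,\frac12)$ tends to $0$.
- $P_C(I-\lambda_n\nabla f)=\alpha_nI+(1-\alpha_n)S_n$, where $S_n:C\to H$ is nonexpansive (see Remark 3.7).
- $\Theta$ satisfies (A1)–(A4), $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $B:C\to H$ is continuous and monotone.
- $T:C\to H$ is continuous and pseudocontractive.
- $G,\mu,\tau$ are as in Lemma 2.4, $V:H\to H$ is $l$-Lipschitzian, and $0\le\gamma l<\tau$. We put $\sigma=\tau-\gamma l\in(0,1]$.
- $\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.
- $\inf\nu_n>0$ and $\inf r_n>0$.
- $\Gamma\ne\emptyset$.

We describe the three problems by the bifunctions
$$\begin{aligned}E_1(x,y)&=\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x),\\ E_2(x,y)&=\langle x-Tx,y-x\rangle,\\ E_3(x,y)&=f(y)-f(x).\end{aligned}$$
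Each summand of $E_1$ satisfies (A1)–(A4); for $\varphi(y)-\varphi(x)$, condition (A3) follows from lower semicontinuity. So $E_1$ satisfies them, and so do $E_2$ and $E_3$, which are of the same form. By (2.1), $EP(E_2)=Fix(P_CT)$. Hence
$$\Gamma=EP(E_1)\cap EP(E_2)\cap EP(E_3),$$
and $\Gamma$ is closed and convex by Lemma 2.3.

The mappings $K_\nu$ and $T_r$ of [12] are $J^{E_1}_\nu$ and $J^{E_2}_r$. For $T_r$ this is a rearrangement of its defining inequality
$$\langle y-z,Tz\rangle-\tfrac1r\langle y-z,(1+r)z-x\rangle\le0.$$
Define
$$R_n=\beta_nI+(1-\beta_n)S_nT_{r_n}K_{\nu_n},\qquad Q_n=\alpha_n\gamma V+(I-\alpha_n\mu G)R_n.$$
Since $R_n$ is nonexpansive, Lemma 2.4 yields
$$\begin{aligned}\|Q_nx-Q_nx'\|&\le\alpha_n\gamma l\|x-x'\|+(1-\alpha_n\tau)\|R_nx-R_nx'\|\\&\le(1-\sigma\alpha_n)\|x-x'\|.\end{aligned}\tag{3.1}$$

Likewise $I-\mu G+\gamma V$ is $(1-\sigma)$-Lipschitzian, so $P_\Gamma(I-\mu G+\gamma V)$ has exactly one fixed point $q$. By (2.1), $q$ is the unique solution of
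$$q\in\Gamma,\qquad\langle(\mu G-\gamma V)q,p-q\rangle\ge0,\quad\forall p\in\Gamma.\tag{3.2}$$
As $q$ minimizes $f$, we have $P_C(q-\lambda_n\nabla f(q))=q$, and so $S_nq=q$. With Lemma 2.2 this gives $R_nq=q$. Putting $h=\gamma Vq-\mu Gq$, we obtain
$$Q_nq=q+\alpha_nh,\qquad\langle h,p-q\rangle\le0,\quad\forall p\in\Gamma.\tag{3.3}$$

**Proposition 3.1.** *Under the standing assumptions, for each $\varepsilon>0$ there is $N$ such that* (1.1) *holds for all $n\ge N$.*

*Proof.* Suppose not. Then there is $\varepsilon>0$ such that, for infinitely many $n$, some $x_n\in H$ and its image $z_n=Q_nx_n$ satisfy
$$\|z_n-q\|>\varepsilon,\qquad\|z_n-q\|>\Big(1-\frac{\sigma\alpha_n}2\Big)\|x_n-q\|.\tag{3.4}$$
These points need not be iterates. All limits below are taken along these $n$. Put
$$y_n=R_nx_n,\qquad d_n=\|x_n-q\|-\|y_n-q\|\ge0,\qquad e_n=\frac{z_n-q}{\|z_n-q\|}.$$

**Step 1.** *The sequence $\{x_n\}$ is bounded and $d_n\to0$.* By (3.3), the first inequality of (3.1), and $\alpha_n\tau<\frac12$,
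$$\begin{aligned}\|z_n-q\|&=\langle Q_nx_n-Q_nq,e_n\rangle+\alpha_n\langle h,e_n\rangle\\&\le(1-\sigma\alpha_n)\|x_n-q\|-\tfrac12d_n+\alpha_n\langle h,e_n\rangle.\end{aligned}$$
Comparison with (3.4) gives
$$\sigma\|x_n-q\|+\frac{d_n}{\alpha_n}\le2\langle h,e_n\rangle\le2\|h\|,\tag{3.5}$$
which proves both assertions. Passing to a subsequence, we assume that $x_n\rightharpoonup p$.

**Step 2.** *We have $z_n\rightharpoonup p$ and $p\in\Gamma$.* Put $u_n=K_{\nu_n}x_n$, $w_n=T_{r_n}u_n$ and $s_n=S_nw_n$. Applying Lemma 2.2 twice,
$$\|s_n-q\|^2\le\|w_n-q\|^2\le\|x_n-q\|^2-\|x_n-u_n\|^2-\|u_n-w_n\|^2.$$
Insert this into the identity
$$\|y_n-q\|^2=\beta_n\|x_n-q\|^2+(1-\beta_n)\|s_n-q\|^2-\beta_n(1-\beta_n)\|x_n-s_n\|^2.$$
The result is
$$\begin{aligned}&(1-\beta_n)\big(\|x_n-u_n\|^2+\|u_n-w_n\|^2+\beta_n\|x_n-s_n\|^2\big)\\&\qquad\le\|x_n-q\|^2-\|y_n-q\|^2\le2\|x_n-q\|\,d_n\to0.\end{aligned}$$
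Thus $u_n,w_n,s_n$ differ from $x_n$ by terms tending to $0$ in norm. The same is then true of $y_n$, of $z_n=y_n+\alpha_n(\gamma Vx_n-\mu Gy_n)$, and of
$$v_n:=P_C(w_n-\lambda_n\nabla f(w_n))=\alpha_nw_n+(1-\alpha_n)s_n.$$
In particular, all these sequences converge weakly to $p$. By (2.2), the convexity of $f$ and (2.1), for every $y\in C$,
$$\begin{aligned}E_1(u_n,y)&\ge\Big\langle\frac{x_n-u_n}{\nu_n},\,y-u_n\Big\rangle,\\ E_2(w_n,y)&\ge\Big\langle\frac{u_n-w_n}{r_n},\,y-w_n\Big\rangle,\\ E_3(v_n,y)&\ge\langle\nabla f(v_n),y-v_n\rangle\ge\Big\langle\frac{w_n-v_n}{\lambda_n}+\nabla f(v_n)-\nabla f(w_n),\,y-v_n\Big\rangle.\end{aligned}$$
In each line, the first entry of the last inner product tends to $0$ in norm. Indeed, $\nu_n,r_n,\lambda_n$ are bounded away from $0$ and $\nabla f$ is Lipschitzian. Lemma 2.3 gives $p\in\Gamma$.

**Step 3.** *We reach a contradiction.* Multiply the first inequality of (3.5) by $\|z_n-q\|>\varepsilon$. By Step 2 and (3.3),
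$$\sigma\varepsilon\|x_n-q\|\le2\langle h,z_n-q\rangle\to2\langle h,p-q\rangle\le0.$$
Hence $x_n\to q$. Since $z_n-x_n\to0$, also $z_n\to q$, contrary to (3.4). $\square$

By (3.1) and the Banach contraction principle, the implicit algorithm
$$x_n=Q_nx_n,\quad n\ge1,\tag{3.6}$$
determines a unique sequence. This is algorithm (3.1) of [12].

**Theorem 3.2.** *Under the standing assumptions, the sequence* (3.6) *converges strongly to the solution $q$ of* (3.2).

*Proof.* Given $\varepsilon>0$, take $N$ from Proposition 3.1. For $n\ge N$,
$$\|x_n-q\|\le\max\{\varepsilon,(1-\sigma\alpha_n/2)\|x_n-q\|\},$$
which forces $\|x_n-q\|\le\varepsilon$. $\square$

The explicit algorithm, (3.24) of [12], is
$$x_{n+1}=Q_nx_n,\quad n\ge1.\tag{3.7}$$

**Theorem 3.3.** *Suppose, in addition to the standing assumptions, that $\sum\alpha_n=\infty$. Then, for every $x_1\in H$, the sequence* (3.7) *converges strongly to the solution $q$ of* (3.2).

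*Proof.* Given $\varepsilon>0$, take $N$ from Proposition 3.1. By induction, for $n\ge N$,
$$\|x_{n+1}-q\|\le\max\Big\{\varepsilon,\ \|x_N-q\|\prod_{k=N}^n\Big(1-\frac{\sigma\alpha_k}2\Big)\Big\}.$$
The product tends to $0$ because $\sum\alpha_k=\infty$. $\square$

We now return to the set $\Omega$.

**Corollary 3.4.** *Let $\{x_n\}$ be as in Theorem 3.2 or Theorem 3.3. If $T(C)\subset C$, then $\{x_n\}$ converges strongly to the unique solution of*
$$x^*\in\Omega,\qquad\langle(\mu G-\gamma V)x^*,p-x^*\rangle\ge0,\quad\forall p\in\Omega.\tag{3.8}$$
*For general $T:C\to H$, this conclusion holds if and only if $Tq=q$.*

*Proof.* If $Tq\ne q$, the limit $q$ is not in $\Omega$. If $Tq=q$, then $q\in\Omega\subset\Gamma$, so (3.2) implies that $q$ solves (3.8). The solution is unique because $\mu G-\gamma V$, being the identity minus a $(1-\sigma)$-Lipschitzian mapping, is $\sigma$-strongly monotone. Finally, if $T(C)\subset C$, then $Tq=P_CTq=q$. $\square$

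**Corollary 3.5.** *Take $G=I$, $\mu=1$ and $V=0$ in Theorem 3.2 or Theorem 3.3. Then $\{x_n\}$ converges strongly to the element of least norm in $\Gamma$. If $T(C)\subset C$, this is the element of least norm in $\Omega$.*

*Proof.* In this case $q=P_\Gamma0$. $\square$

The condition $Tq=q$ can fail under the hypotheses printed in [12].

**Example 3.6.** Let $H=\mathbb R^2$, $C=\{(a,b):b\ge0\}$ and $T(a,b)=(a+b,b-a)$. The mapping $(I-T)(a,b)=(-b,a)$ is monotone. So $T$ is continuous and pseudocontractive, and $Fix(T)=\{0\}$.

Let $f(a,b)=b^2/2$ and $L=1$, and let $\Theta$, $\varphi$ and $B$ vanish. Then $\Omega=\{0\}$. Take $G=I$, $\mu=\gamma=1$ and $V\equiv c:=(1,0)$, with $l=0$. Finally, take $\alpha_n=1/(n+2)$, $\beta_n=\frac12$ and $\nu_n=r_n=1$. All hypotheses of [12, Theorems 3.1 and 3.3] hold.

Since $Tc=(1,-1)$, we have $P_CTc=c$, and so $c\in\Gamma$. Hence $R_nc=c$ and $Q_nc=c$. The implicit sequence, and the explicit sequence started at $c$, are constantly equal to $c\notin\Omega$.

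The gap in [12] is the identity $Fix(T_r)=Fix(T)$ of its Lemma 2.6(iii), together with the choice $v=Tq$ in its inequality (3.14), which requires $Tq\in C$.

**Remark 3.7.** Nonexpansiveness of $S_n$ is a standing assumption in [12], as it is here. It is automatic when $f$ is convex with $L$-Lipschitzian gradient on all of $H$; see [19]. Indeed, $W=I-\frac2L\nabla f$ is then nonexpansive by the Baillon–Haddad theorem [4]. So is $U_n=I-\lambda_n\nabla f=2\alpha_nI+(1-2\alpha_n)W$, and
$$(1-\alpha_n)S_n=(\tfrac12-\alpha_n)W+\tfrac12(2P_C-I)U_n$$
exhibits $S_n$ as a convex combination of nonexpansive mappings.

**Remark 3.8.** We compare the argument with earlier ones.

1) Theorem 3.3 omits the conditions $|\nu_{n+1}-\nu_n|\to0$ and $|r_{n+1}-r_n|\to0$ of [12, Theorem 3.3], since different steps are never compared. That such conditions can be dispensed with is already known from the theory of strongly nonexpansive sequences [1, 3].

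2) Step 2 is a standard verification, and an application of the general theorems in [1, 2, 3] would require it too. The simplification lies in Steps 1 and 3 and the brief deductions of Theorems 3.2 and 3.3. They replace the general theorem, the lemmas of Maingé and Xu behind it, and a separate proof for the implicit scheme. We make no claim about the Banach space setting of [3].

3) Examining only the steps at which the distance to the target fails to decrease is Maingé's idea [13]. A related argument, forcing descent along the orbit outside a small ball, is used by Yamada and Ogura [21]. What we have not found in earlier work is the form (1.1), uniform over $H$, and its derivation from (3.5). That one inequality supplies boundedness, vanishing residuals and the final contradiction.
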